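\documentclass{article}

\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\re}{\operatorname{Re}}

\newcommand{\SBsection}[1]{\vspace{.2cm}\begin{center}\textsc{#1}\end{center}}
\newcommand{\SBsubsection}[1]{\begin{center}\textit{#1}\end{center}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}

\begin{center}
\emph{Running head:}

MIXED BRANCH REPULSION ON FOUR STATES

\vspace{.5cm}

{\LARGE Branch length mixtures can mimic a tree of another topology
under four-state models\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{.5cm}

\noindent Keywords: Phylogenetics; Mixture Model; Heterotachy; Rate
Matrix; Model Identifiability

\SBsection{Abstract}
Under the two-state symmetric model, a mixture of branch length sets on
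one tree can have exactly the site pattern frequencies of an unmixed
tree of another topology. Matsen and Steel asked whether this can happen
on four states. We show that it can, even when one rate matrix governs
every edge of the mixture and of the mimicked tree. For stationary
processes and almost every rate matrix, on any number of states, it
happens if and only if no real eigenvalue decays faster than some other
nonzero eigenvalue. It never happens for reversible matrices on three or
more states. However, almost every reversible matrix loses this
protection if the mimicked tree may use an arbitrarily close matrix. In
both positive cases any binary topology can mimic any other, for suitable
branch lengths. We also find the cost under Kimura's three-parameter
model with distinct rates. For every pair of distinct binary trees on $n$
taxa, the least number of branch length sets on the first that can mimic
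a reversible process on the second lies between $1.08^{n-1}$ and
$4^{n-1}$. The earlier lower bound valid for all pairs was four.

\newpage

Genes that share a history rarely share a set of branch lengths. When
their sequences are concatenated, the expected site pattern frequencies
are a weighted average over several sets of branch lengths on one tree.
We call such an average a \emph{mixture}, and each set of branch lengths
a \emph{class}. A mixture \emph{mimics} an unmixed tree if the two have
identical expected site pattern frequencies. No test based on those
frequencies can then reveal that the data are mixed.

\citet{MS07} discovered that two classes on a quartet can mimic a
quartet of a different topology, a phenomenon they named exact
\emph{mixed branch repulsion}. They worked with the two-state symmetric
model, and the first of their closing questions was whether any
nontrivial four-state model behaves in the same way. The evidence has
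pointed in both directions. Linear invariants rule it out for the
Jukes--Cantor and Kimura two-parameter models \citep{Lake87,SV07}. Under
the Kimura three-parameter (K3P) model, mixtures on two different trees
can coincide \citep{SV07}, but this does not say that either one looks
unmixed. \citet{ARS12} proved that mimicking on $\kappa$ states requires
at least $\kappa$ classes, so the two-class examples have no direct
analog for DNA.

Here we answer the question in the setting most used in practice, where
one rate matrix $Q$ acts at stationarity on every edge of every class.
The classes differ only in their branch lengths, all of which are
positive and finite. The question has two versions. The mimicked tree may
be required to use the same matrix $Q$, or it may use a single matrix
$Q'$ of its own, as happens when substitution rates are estimated from
the data. Table~1 collects the answers.

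The first version is settled, for almost every $Q$, by the eigenvalues.
Write them as $0,-z_1,\dots,-z_{\kappa-1}$, and call the $z_j$
\emph{decay rates}. They may be complex. For almost every $Q$, exact
mixed branch repulsion occurs if and only if
\begin{equation}
  \text{every real } z_i \ (i\ge1) \text{ satisfies } z_i<\re z_j
  \text{ for all } j\ge 1,\ j\ne i.
  \label{eq:slow}
\end{equation}
When it occurs, any binary topology can mimic any other, with short
internal edges and long pendant edges (Proposition~\ref{prop:same}). For
DNA, condition (\ref{eq:slow}) asks for one real decay rate and a complex
pair that decays faster. Such matrices form a set of positive measure.

A small change to the Kimura two-parameter model gives an example.
Arrange the bases in the cycle $A,C,G,T$. Let transitions have rate
$r_2$, and let the transversions that step forward and backward around
the cycle have rates $r_1$ and $r_3$, all three rates being positive. We
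call this the \emph{twisted Kimura model}; it is one of the Lie Markov
models of \citet{FSJW15}. It exhibits exact mixed branch repulsion
precisely when
\begin{equation}
  r_1\ne r_3 \qquad\text{and}\qquad r_2>\frac{r_1+r_3}{2}.
  \label{eq:twisted}
\end{equation}
The usual bias toward transitions is therefore enough, once the two
transversion rates differ by any amount. In this model the internal edges
of both trees can have any lengths, provided the pendant edges are long
enough (Proposition~\ref{prop:twisted}).

A reversible matrix on three or more states never allows a mixture to
mimic another topology under that same matrix. This guarantee is fragile.
For almost every general time-reversible (GTR) matrix $Q$, and for every
K3P matrix with three distinct rates, any binary topology can mimic any
other under a matrix $Q'$ that is as close to $Q$ as we like. Here the
pendant edges of the mimicked tree can have any lengths, provided the
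internal edges of both trees are short enough
(Proposition~\ref{prop:fitted}). The Tamura--Nei model and its submodels
are exceptions, as is every reversible matrix with a repeated eigenvalue
(Proposition~\ref{prop:immune}). Proposition~\ref{prop:criterion} gives
a necessary and sufficient condition for reversible matrices with
distinct eigenvalues.

It is natural to ask next whether a few genes can produce these effects
on a large tree. On two states, two classes can carry out a nearest
neighbor interchange however many taxa there are \citep{MMS08}. Under
(\ref{eq:twisted}), 64 classes can do so on a suitably rooted tree. The
K3P model with distinct rates is quite different. Any mixture of unequal
branch length sets on $n$ taxa that mimics a reversible process on a
binary tree needs at least $1.08^{n-1}$ classes, while $4^{n-1}$ classes
suffice to reach any topology (Proposition~\ref{prop:cost}). On 100 taxa,
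more than 2000 classes are needed to change a single split, or even to
mimic the true topology.

For biologists, these results mean that a perfect fit of a homogeneous
GTR model does not certify the topology, even if all genes share a tree
and a rate matrix. They are existence results, and we do not claim that
such mixtures are common. Indeed, the lower bound shows that under K3P
with distinct rates a moderate number of genes cannot produce a perfect
false fit on many taxa.

The derivations use the eigenvectors of $Q$ in place of the Hadamard
transform. In these coordinates a pendant edge of length $t$ contributes
the point $(e^{-z_jt})_j$ of a curve, and mixing moves into the convex
hull of that curve. With two distinct positive decay rates, no point of
the curve is an average of other points, so nothing can be hidden. Under
(\ref{eq:slow}) the curve is a spiral that enters the interior of its own
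hull, which leaves room to absorb a change of topology. For reversible
matrices, a slight change from $Q$ to $Q'$ pushes the curve into the
interior and creates the same room. The price is that every leaf-to-leaf
distance must then vary between classes. Under K3P, the distances along
disjoint paths must also vary in a nearly independent way, and this is
what takes exponentially many classes.

Several ingredients come from earlier work. \citet{MMS08} showed that
two-state mixtures on the star tree have full dimension and include
resolved quartets, and our constructions with short internal edges build
on that idea. Eigenvector coordinates for reversible models were used by
\citet{AAR08} and \citet{CHT23}. Averaging over independent gamma branch
lengths appears in \citet{HALR08} and \citet{WSR08}.
Proposition~\ref{prop:immune} gives a common form to invariants known for
the Kimura two-parameter, equal input and Tamura--Nei models
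\citep{Lake87,CS17,CHT23}, and we claim no novelty for those cases. One
half of our lower bound applies the flattening rank formula of
\citet{CF11} and \citet{SFB21}. Flattening ranks alone give only four
classes for trees one interchange apart, and the exponential growth in
that case comes from the positivity of the mixing weights.

The common rate matrix is what gives the question its content. If every
edge of every class may have its own matrix, then two independent copies
of the Matsen--Steel example already form a four-state example with four
classes. \citet{ARS12} also argued from a parameter count that mimicking
should be expected in such general models. Neither observation applies
when only branch lengths vary.

Two questions seem worth pursuing. Our exponential lower bound uses the
group structure of K3P; does it hold for every GTR matrix? And how many
classes does a twisted Kimura quartet need? We know only that the answer
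lies between 4 and 64.

\newpage
\SBsection{Appendix}

This appendix states the results precisely and proves them. After setting
up coordinates we treat the same matrix, then a fitted reversible matrix,
and finally the number of classes.

All rate matrices are irreducible, so $e^{tQ}$ has positive entries for
$t>0$ and every nonzero decay rate has positive real part. Trees are
binary, have leaves $1,\dots,n$ with $n\ge4$, and have positive finite
branch lengths. The process starts from the stationary distribution $\pi$
at an internal vertex, the root, whose position is immaterial for
reversible matrices. ``Topology'' means unrooted topology. A mixture on
$T$ has finitely many classes $c$, with weights $\alpha_c>0$, a common
root and a common matrix $Q$. The unmixed tree is $T'$, with matrix $Q'$,
and primes mark the quantities belonging to it. The distance between
leaves $a$ and $b$ in class $c$ is $d_{ab}(c)$. Recall that these
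distances determine the topology and the branch lengths \citep{SS03}.

``Almost every'' refers to Lebesgue measure on the off-diagonal entries
of $Q$. For reversible matrices it refers to Lebesgue measure on $\pi$
and the symmetric exchange rates $Q_{xy}/\pi_y$.

\SBsubsection{Eigenvector coordinates}

Suppose that $Q$ has distinct eigenvalues. Write $Qf_j=-z_jf_j$ for
$0\le j<\kappa$, with $z_0=0$ and $f_0=1$. We choose real eigenvectors
for real eigenvalues and conjugate eigenvectors for conjugate ones. If
$Q$ is reversible, we take them orthonormal for
$\langle f,g\rangle=\sum_x\pi_xf(x)g(x)$.

Let $X_a$ be the state at leaf $a$, let $Y_a$ be the state at its
neighbor, and let $t_a$ be the length of the edge between them. For
$p\in\{0,\dots,\kappa-1\}^n$ put
\[
  q_p=\E\prod_a f_{p_a}(X_a),\qquad
  C_p=\E\prod_a f_{p_a}(Y_a),\qquad
  \Gamma_p(t)=\exp\Big(-\sum_a z_{p_a}t_a\Big).
\]
The vector $q$ is an invertible linear transform of the site pattern
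frequencies. Conditioning on the internal vertices gives
\begin{equation}
  q_p=C_p\,\Gamma_p(t).
  \label{eq:factor}
\end{equation}
The \emph{core} $C$ does not depend on the pendant lengths. As the
internal lengths tend to zero, $C_p$ tends to
$S_p=\sum_x\pi_x\prod_af_{p_a}(x)$, whatever the topology. A rate matrix
$Q'$ with the same eigenvectors has the same $\pi$, so this notation
applies to it too. We call $p$ \emph{real} if every $z_{p_a}$ is real,
and write $\bar p$ for the index obtained by conjugating each $z_{p_a}$.

A matrix is \emph{group-based} if the states form an abelian group and
$Q_{xy}$ depends only on $y-x$. The group is $\ZZ_2\times\ZZ_2$ for K3P
and $\ZZ_4$ for the twisted Kimura model. The characters of the group
serve as the $f_j$, even when eigenvalues coincide. The root state is
uniform and the increments along the edges are independent. Hence
$q_p=C_p=S_p=0$ unless $\prod_af_{p_a}=1$, in which case $S_p=1$ and
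\begin{equation}
  q_p=\prod_e \exp(-z_{p(e)}t_e).
  \label{eq:group}
\end{equation}
Here $f_{p(e)}$ is the product of the $f_{p_a}$ over the leaves below
$e$. The core is the same product over internal edges only. A K3P matrix
with rates $r_1,r_2,r_3$ has nonzero decay rates $2(r_i+r_j)$, $i<j$,
which are distinct exactly when the rates are.

Call $Q$ \emph{regular} if its eigenvalues are distinct and, for every
$n$ and $p$, the equality $S_p=0$ forces $C_p=0$ on every tree and under
every rate matrix with the same eigenvectors.

\begin{lem}
\label{lem:regular}
Every group-based matrix with distinct eigenvalues is regular, and so is
almost every reversible matrix. Almost every rate matrix is regular and
has no three nonzero eigenvalues in arithmetic progression.
\end{lem}

\begin{proof}
The group-based case was just shown. There are countably many $p$, so we
may treat them one at a time. Let $r$ be the number of nonzero entries of
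$p$. If $r=0$ then $S_p=1$. If $r=1$ then $C_p=0$ by stationarity.

Consider reversible matrices. If $r=2$, then $S_p=1$ when the two entries
agree, and $C_p=0$ by orthogonality when they differ. For $r\ge3$ we show
that $S_p\ne0$ almost everywhere. The matrix
$U_{xj}=\sqrt{\pi_x}f_j(x)$ is orthogonal with positive column $0$, and
\[
  S_p=\sum_x U_{x0}^{\,2-r}\prod_{a:\,p_a\ne0}U_{xp_a}.
\]
This is analytic on the manifold of such $U$. The manifold has two
components. They are exchanged by negating column $1$, which changes
$S_p$ at most by a sign. Choose an orthogonal matrix whose column $0$
vanishes in one row and is positive elsewhere, and whose other entries in
that row are all nonzero. As $U$ approaches this matrix, exactly one term
of $S_p$ diverges. So $S_p$ is not identically zero on either component,
and its zero set is null. Equal decay rates also define a null set. The
map $(U,z)\mapsto Q$ is smooth between manifolds of equal dimension, so
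it takes null sets to null sets.

For general matrices the eigenvalues are distinct outside the zero set of
the discriminant. Write $Q=-F\operatorname{diag}(z)F^{-1}$, where $F$ is
an invertible complex matrix with columns $f_0=1,f_1,\dots,f_{\kappa-1}$.
Then $\pi$ is row $0$ of $F^{-1}$, so $S_p$ is a rational function of
$F$. It is not identically zero when $r\ge2$. The reversible case shows
this unless $r=2$ with entries $i\ne j$, and there we can take an
orthonormal basis and replace $f_j$ by $f_i+f_j$.

The pairs $(F,z)$ form an irreducible variety of dimension
$\kappa(\kappa-1)+\kappa-1$. Each condition $S_p=0$ with $r\ge2$, and
each condition $z_i+z_j=2z_l$ with distinct indices, cuts out a proper
subvariety. Rescaling $f_1,\dots,f_{\kappa-1}$ preserves this subvariety
and does not change $Q$. Its image thus has dimension less than
$\kappa(\kappa-1)$. The image therefore lies in the zero set of a nonzero
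polynomial in the off-diagonal entries, whose real points are null.
\end{proof}

Our constructions mix the pendant edges so as to turn one core into
another. Let $Q'$ have the same eigenvectors as $Q$, and fix internal
lengths on $T$ and $T'$. A \emph{ratio} is a vector $R$ with
$C'_p=R_pC_p$ and $R_{\bar p}=\overline{R_p}$ for all $p$. For regular
$Q$ we take $R_p=C'_p/C_p$ when $S_p\ne0$, and $R_p=1$ otherwise. This
has two properties.
\begin{itemize}
\item[(R1)] It defines a ratio for all sufficiently short internal
edges, and each $R_p$ tends to $1$ as their lengths tend to zero.
\item[(R2)] If $Q$ is group-based, it defines a ratio for all internal
lengths, and $R_p>0$ for real $p$.
\end{itemize}
Property (R2) follows from (\ref{eq:group}). With distinct eigenvalues, a
character is real exactly when its decay rate is, and products of real
characters are real.

\begin{lem}
\label{lem:reduce}
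Let $R$ be a ratio and let $T'$ have pendant lengths $\tau$. Suppose that
the vector $(R_p\Gamma'_p(\tau))_p$ is a positive linear combination of
vectors $\Gamma(t)$ with $t\in(0,\infty)^n$. Then a mixture on $T$ mimics
$T'$. At most $\kappa^n$ classes are needed, and at most $\kappa^{n-1}$
if $Q$ is group-based.
\end{lem}

\begin{proof}
Multiply coordinate $p$ of the combination by $C_p$. By
(\ref{eq:factor}), this writes $q'$ as a positive combination of the
vectors $q$ of classes on $T$. By Carath\'eodory's theorem for cones, the
number of classes can be reduced to the real dimension of their span.
This is at most $\kappa^n$, or $\kappa^{n-1}$ in the group-based case.
The coordinate $p=(0,\dots,0)$ shows that the weights sum to one.
\end{proof}

\SBsubsection{Mixtures mimicking a tree with the same rate matrix}

We first describe the cone generated by the pendant edges when negative
lengths are allowed. Lengthening all pendant edges will later make them
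positive. Let $W$ be the real vector space of all $R$ with
$R_{\bar p}=\overline{R_p}$.

\begin{lem}
\label{lem:cone}
Suppose that the decay rates are distinct and satisfy (\ref{eq:slow}). If
$R\in W$ and $R_p>0$ for every real $p$, then $R$ is a finite positive
combination of vectors $\Gamma(u)$ with $u\in\RR^n$.
\end{lem}

\begin{proof}
We start with one variable. Suppose that $g(u)=\sum_jb_je^{-z_ju}$ is
real and nonnegative on all of $\RR$. We claim that $b_j=0$ whenever
$z_j$ is not real. If not, let $\rho$ be the largest value of $\re z_j$
with $b_j\ne0$. By (\ref{eq:slow}), no real $z_j$ attains $\rho$. Thus
\[
  e^{\rho u}g(u)=h(u)+o(1)\qquad\text{as } u\to-\infty,
\]
where $h$ is a nonzero real trigonometric sum with no constant term. The
average of $h$ over $[-L,0]$ tends to zero as $L\to\infty$. Since
$h\ge-o(1)$, so does the average of $|h|$. Since $h$ is bounded, so does
the average of $h^2$. But this last average tends to the sum of the
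$|b_j|^2$ with $\re z_j=\rho$, which is positive. This proves the claim.

Let $K\subseteq W$ be the convex cone generated by the $\Gamma(u)$. A
linear functional on $W$ that is nonnegative on $K$ gives a function
$G(u)=\sum_pb_p\Gamma_p(u)\ge0$ on $\RR^n$. Apply the claim to each
variable with the others fixed. Exponentials with distinct exponents are
linearly independent, so $b_p=0$ unless $p$ is real.

By (\ref{eq:slow}) there is at most one positive real decay rate
$\lambda$. Hence $G$ is a constant, or a polynomial of degree at most one
in each variable $y_a=e^{-\lambda u_a}$, and it is nonnegative for all
positive $y$. Letting each $y_a$ tend to $0$ or to $\infty$ shows that
all its coefficients are nonnegative. By the separation theorem, the
closure of $K$ contains every $R\in W$ whose real coordinates are
nonnegative. A convex set contains the interior of its closure, and the
lemma follows.
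\end{proof}

\begin{prop}
\label{prop:same}
Let $Q'=Q$.
\begin{itemize}
\item[(a)] Suppose that $Q$ has a real decay rate $\lambda$ and a decay
rate $z$ with $0<\re z<\lambda$. If a mixture on $T$ mimics $T'$, then
every class has the topology and branch lengths of $T'$.
\item[(b)] Suppose that $Q$ is regular and satisfies (\ref{eq:slow}). Fix
any $T$ and $T'$, with sufficiently short internal edges. Then for all
sufficiently long pendant edges on $T'$, a mixture of at most $\kappa^n$
classes on $T$ mimics $T'$. If $Q$ is group-based, the internal lengths
may be arbitrary and $\kappa^{n-1}$ classes suffice.
\item[(c)] Almost every rate matrix satisfies the hypothesis of (a) or
that of (b).
\end{itemize}
\end{prop}

\begin{proof}
(a) Let $f$ be an eigenvector for $z$ with $\sum_x\pi_x|f(x)|^2=1$. If
leaves $a$ and $b$ lie at distances $u$ and $v$ from their most recent
common ancestor, then
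\[
  \E\big[f(X_a)\overline{f(X_b)}\big]=e^{-zu-\bar zv}.
\]
This has modulus $e^{-\rho d_{ab}}$, where $\rho=\re z$. The same formula
for $\lambda$ gives
$e^{-\lambda d'_{ab}}=\sum_c\alpha_ce^{-\lambda d_{ab}(c)}$. By the
triangle inequality and then Jensen's inequality,
\[
  e^{-\rho d'_{ab}}\le\sum_c\alpha_ce^{-\rho d_{ab}(c)}
  \le\Big(\sum_c\alpha_ce^{-\lambda d_{ab}(c)}\Big)^{\rho/\lambda}
  =e^{-\rho d'_{ab}}.
\]
The function $y^{\rho/\lambda}$ is strictly concave, so
$d_{ab}(c)=d'_{ab}$ for every class and every pair of leaves.

(b) By (R1) or (R2) there is a ratio $R$ with positive real coordinates.
Lemma~\ref{lem:cone} gives $R=\sum_c\alpha_c\Gamma(u_c)$ with finitely
many $u_c\in\RR^n$. Then
$R_p\Gamma_p(\tau)=\sum_c\alpha_c\Gamma_p(\tau+u_c)$ for every $p$. Once
all the $\tau_a$ are large, every $\tau+u_c$ has positive entries, and
Lemma~\ref{lem:reduce} applies.

(c) If a regular matrix satisfies neither hypothesis, it has a positive
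real decay rate $\lambda$ and a nonreal one $z$ with $\re z=\lambda$.
Then $z,\lambda,\bar z$ are in arithmetic progression. Now apply
Lemma~\ref{lem:regular}.
\end{proof}

For the twisted Kimura model we can also settle the boundary case.

\begin{prop}
\label{prop:twisted}
Let $Q'=Q$ be a twisted Kimura matrix. A mixture can mimic a tree of
another topology if and only if (\ref{eq:twisted}) holds. In that case,
for any $T$ and $T'$ with any internal lengths, and all sufficiently long
pendant edges on $T'$, at most $4^{n-1}$ classes are needed. If the trees
differ by one nearest neighbor interchange and each is rooted at an end
of the exchanged edge, then 64 classes suffice for suitable branch
lengths.
\end{prop}

\begin{proof}
Identify $A,C,G,T$ with $0,1,2,3\in\ZZ_4$, so that $x\to x+s$ has rate
$r_s$. The characters $f_j(x)=\mathrm{i}^{jx}$ have decay rates
\[
  z_2=2(r_1+r_3),\qquad
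  z_1=\bar z_3=r_1+2r_2+r_3-\mathrm{i}(r_1-r_3).
\]
Under (\ref{eq:twisted}) these are distinct and satisfy (\ref{eq:slow}),
so Proposition~\ref{prop:same}(b) applies. For an interchange, start from
a quartet example, which has at most 64 classes. Attach the four subtrees
below its leaves, with the same branch lengths in every class and in
$T'$, as in \citet{ARS12}. The states at the four attachment points have
the same joint law on both sides, and hence so do those at the leaves.

If (\ref{eq:twisted}) fails and $2r_2\ne r_1+r_3$, then
Proposition~\ref{prop:same}(a) applies. There remains the case
$2r_2=r_1+r_3$, where $z_1,z_2,z_3$ have the same real part $\rho$.
Suppose that a mixture on $T$ mimics a different topology $T'$. Number
the leaves so that $T$ displays $12|34$ and $T'$ displays $13|24$, and
give all other leaves the index $0$.

By (\ref{eq:group}), every unmixed tree has
$|q_{1300}|=e^{-\rho d_{12}}=q_{2200}$. The mixture therefore satisfies
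$|q_{1300}|=q_{2200}$ too. This is equality in the triangle inequality,
so $q_{1300}$ has the same argument in every class. Likewise $q_{0013}$
has the same argument in every class. On $T$ the two paths are disjoint,
so each class has $q_{1313}=q_{1300}\,q_{0013}$ and
$q_{2222}=q_{2200}\,q_{0022}$. Summing over classes, the mixture has
$|q_{1313}|=q_{2222}$. But (\ref{eq:group}) gives
$|q'_{1313}|=e^{-\rho\ell}q'_{2222}$, where $\ell>0$ is the length of the
central path of the quartet in $T'$. This is a contradiction.
\end{proof}

Among matrices with distinct eigenvalues, both (\ref{eq:slow}) and the
hypothesis of Proposition~\ref{prop:same}(a) are open conditions. The
twisted Kimura model supplies an example of each, so on four states both
outcomes have positive measure.

\SBsubsection{Mixtures mimicking a tree with a fitted reversible matrix}

From now on $Q$ and $Q'$ are reversible, so all decay rates are real.
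Pairs of leaves already tie $Q'$ closely to $Q$.

\begin{lem}
\label{lem:pairs}
Suppose that a mixture on $T$ mimics $T'$, and fix leaves $a\ne b$. Every
eigenvector of $Q$ with decay rate $z$ is an eigenvector of $Q'$ with
decay rate
\begin{equation}
  \varphi(z)=-\frac1{d'_{ab}}\log\sum_c\alpha_ce^{-zd_{ab}(c)}.
  \label{eq:phi}
\end{equation}
If $Q$ has two distinct nonzero decay rates, there are two possibilities.
Either all classes are equal and $T'$ has the topology of $T$, or
$d_{ab}(c)$ is a nonconstant function of $c$ for every pair $a\ne b$.
\end{lem}

\begin{proof}
The law of $X_a$ shows that $\pi'=\pi$. The law of $(X_a,X_b)$ then gives
$e^{d'_{ab}Q'}=\sum_c\alpha_ce^{d_{ab}(c)Q}$. Both matrices $Q$ and $Q'$
are self-adjoint, and taking the unique self-adjoint logarithm gives
(\ref{eq:phi}).

The function $\varphi$ is linear if $d_{ab}(c)$ is constant, and strictly
concave otherwise. Its values at $0$ and at two other decay rates tell
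these cases apart, and those values do not depend on the pair $a,b$. In
the linear case all classes have the same distances, and these are
proportional to the distances in $T'$.
\end{proof}

\begin{prop}
\label{prop:immune}
Suppose that a reversible $Q$ has a repeated eigenvalue, or two
eigenvectors with disjoint supports. Then no mixture mimics a tree of
another topology under any reversible $Q'$. If $\kappa\ge3$ and $Q'=Q$,
the same conclusion holds for every reversible $Q$.
\end{prop}

\begin{proof}
In the first case take independent eigenvectors $f,g$ for one eigenvalue,
and put $h(x,y)=f(x)g(y)-g(x)f(y)$. In the second case take eigenvectors
with $fg=0$, and put $h(x,y)=f(x)g(y)$. Either way $h$ vanishes on the
diagonal but is not identically zero. By Lemma~\ref{lem:pairs}, $f$ and
$g$ have the same properties for $Q'$.

Let $T$ display $12|34$ and $T'$ display $13|24$, and consider
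$\E[h(X_1,X_2)h(X_3,X_4)]$. Let $Y$ and $Z$ be the states at the ends of
the central path of the quartet. The four outer paths contribute a
positive factor. What remains is $\E[h(Y,Y)h(Z,Z)]=0$ for each class on
$T$, and $\E[h(Y,Z)^2]>0$ on $T'$. So mimicking is impossible.

If $\kappa\ge3$ and no eigenvalue is repeated, there are two distinct
positive decay rates. The last assertion then follows from
Proposition~\ref{prop:same}(a).
\end{proof}

A Tamura--Nei matrix has one eigenvector supported on the purines and
another supported on the pyrimidines, so the proposition covers that
model and all its submodels.

To build examples, fix $\varepsilon>0$ and put
$Q_\varepsilon=-\varepsilon^{-1}\log(I-\varepsilon Q)$. If $G$ has the
gamma distribution with shape $\tau/\varepsilon$ and scale $\varepsilon$,
then
\begin{equation}
  \E\,e^{GQ}=(I-\varepsilon Q)^{-\tau/\varepsilon}=e^{\tau Q_\varepsilon}.
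  \label{eq:gamma}
\end{equation}
These are positive stochastic matrices for all $\tau>0$, so
$Q_\varepsilon$ is an irreducible rate matrix. It has the eigenvectors of
$Q$, so it is reversible, and it is a K3P matrix if $Q$ is. Its decay
rates are $\varepsilon^{-1}\log(1+\varepsilon z_j)$, and it tends to $Q$
as $\varepsilon\to0$.

\begin{prop}
\label{prop:fitted}
Let $Q$ be reversible and regular. Fix $\varepsilon>0$, any $T$ and $T'$,
and any pendant lengths on $T'$. For all sufficiently short internal
edges on the two trees, a mixture on $T$ under $Q$ mimics $T'$ under
$Q_\varepsilon$. At most $\kappa^n$ classes are needed, and at most
$\kappa^{n-1}$ if $Q$ is group-based.
\end{prop}

\begin{proof}
Let $K$ be the convex cone generated by the $\Gamma(t)$ with
$t\in(0,\infty)^n$. By (\ref{eq:gamma}),
$\Gamma'(\tau)=\E\,\Gamma(G_1,\dots,G_n)$ for independent gamma variables
$G_a$. Consider a nonzero linear functional that is nonnegative on $K$.
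The functions $\Gamma_p$ are linearly independent, so the functional is
positive at $\Gamma(t)$ for a nonempty open set of $t$. It is therefore
positive at $\Gamma'(\tau)$. By the separation theorem, $\Gamma'(\tau)$
is an interior point of $K$. By (R1), the vector
$(R_p\Gamma'_p(\tau))_p$ lies in $K$ when the internal edges are short,
and Lemma~\ref{lem:reduce} applies.
\end{proof}

With long pendant edges the construction becomes explicit, and only the
signs of the cores matter. Call a rate matrix $Q'$ a \emph{concave
transform} of $Q$ if it has the same eigenvectors and has decay rates
$\varphi(z_j)$, where $\varphi$ is strictly concave on $[0,\infty)$ with
$\varphi(0)=0$ and a positive derivative. Each $Q_\varepsilon$ is an
example.

\begin{prop}
\label{prop:criterion}
Let $Q$ be reversible with distinct eigenvalues, let $\kappa\ge3$, and
let $T$ and $T'$ have different topologies. Fix a reversible $Q'$ and
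internal lengths on $T'$. The following are equivalent.
\begin{itemize}
\item[(i)] For some pendant lengths, a mixture on $T$ mimics $T'$.
\item[(ii)] For all sufficiently long pendant edges, a mixture on $T$
mimics $T'$.
\item[(iii)] The matrix $Q'$ is a concave transform of $Q$, and there are
cores $C^1,\dots,C^m$ on $T$ and numbers $R^l_p>0$ such that
$C'_p=\sum_lR^l_pC^l_p$ for every $p$.
\end{itemize}
\end{prop}

\begin{proof}
Clearly (ii) implies (i). Given (i), Lemma~\ref{lem:pairs} shows that
$Q'$ is a concave transform. Apply (\ref{eq:factor}) to each class and to
$T'$, and divide by $\Gamma'_p(\tau)>0$. This gives (iii).

Assume (iii), and let $s_i>0$ be the slope of $\varphi$ at $z_i$. For
$L>0$ define a $\kappa\times\kappa$ matrix by
\[
  M(L)_{ji}=\exp\big(-L\,[\varphi(z_i)+s_i(z_j-z_i)-\varphi(z_j)]\big).
\]
The bracket is zero for $j=i$ and positive otherwise, by strict
concavity. So $M(L)\to I$ as $L\to\infty$. Hence the vectors
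\[
  w^l=\big(M(\tau_1)^{-1}\otimes\dots\otimes M(\tau_n)^{-1}\big)R^l
\]
have positive entries once all the $\tau_a$ are large. As a function of
$j$, the product $M(L)_{ji}\,e^{-L\varphi(z_j)}$ is a positive multiple
of $e^{-z_jLs_i}$. Therefore
\[
  R^l_p\,\Gamma'_p(\tau)=\sum_{i_1,\dots,i_n}w^l_{i_1\dots i_n}
  \prod_aM(\tau_a)_{p_ai_a}\,e^{-\tau_a\varphi(z_{p_a})}
\]
writes the left side as a positive combination of the
$\Gamma_p(\tau_1s_{i_1},\dots,\tau_ns_{i_n})$, with coefficients that do
not depend on $p$. Multiply by $C^l_p$ and sum over $l$. This expresses
$q'$ as a positive combination of classes on $T$, and the coordinate
$p=(0,\dots,0)$ shows that the weights sum to one.
\end{proof}

For K3P with distinct rates and $Q'=Q_\varepsilon$, property (R2) gives
(iii) for any internal lengths. So the false edges can be arbitrarily
long in that model. The criterion also gives a test that can be applied
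to a particular matrix.

\begin{prop}
\label{prop:test}
Let $Q$ be reversible with distinct eigenvalues. Suppose that $\kappa=3$,
or that $\kappa=4$ and $\langle f_1f_2f_3,f_i\rangle\ne0$ for $i=1,2,3$.
Then for every $\varepsilon>0$, some mixture on $12|34$ under $Q$ mimics
a tree of topology $13|24$ under $Q_\varepsilon$.
\end{prop}

\begin{proof}
Give $T'$ a short internal edge with transition matrix $P$. By
(\ref{eq:gamma}), $P$ lies in the convex hull of the matrices $e^{tQ}$
with $t>0$. So some finite convex combination of cores on $12|34$ has
coordinates $\langle f_{p_1}f_{p_2},P(f_{p_3}f_{p_4})\rangle$. To verify
(iii), it is enough that this number and
$C'_p=\langle f_{p_1}f_{p_3},P(f_{p_2}f_{p_4})\rangle$ are both positive,
both negative or both zero.

If $p$ has an entry $0$, both are positive multiples of $S_p$. If $p$ has
three equal entries, they are equal. Otherwise $p$ is a rearrangement of
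$(i,i,j,j)$ or $(i,i,j,l)$, with $i,j,l$ distinct and nonzero. As the
edge is short, it suffices that $S_p\ne0$. For $(i,i,j,l)$ this is the
hypothesis. For $(i,i,j,j)$ it fails only if $f_if_j=0$. On four states
the hypothesis excludes this. On three states it is impossible, because
$f_i$ and $f_j$ have mean zero and so each is nonzero on at least two
states.
\end{proof}

\SBsubsection{The number of classes}

The lower bound rests on the following lemma. It shows that a weak form
of independence already requires an exponentially large probability
space, however unequal the weights are.

\begin{lem}
\label{lem:atoms}
Let $0<\lambda<\mu$, and let $D_1,\dots,D_m$ be nonconstant real random
variables on a space of $k$ points with positive probabilities. Suppose
that
\begin{equation}
  \E\prod_{s=1}^m g_s(D_s)=\prod_{s=1}^m\E\,g_s(D_s)
  \label{eq:product}
\end{equation}
whenever each $g_s$ is a linear combination of $1$, $e^{-\lambda d}$ and
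$e^{-\mu d}$. Then $k\ge(3/2)^m$.
\end{lem}

\begin{proof}
We use a classical fact due to Minkowski. If an affine function has range
$[0,M]$ on a compact convex set of dimension one or two, then its value
at the centroid is at most $2M/3$. In dimension one the value is $M/2$.
In dimension two, the length $w(h)$ of the slice at level $h$ is concave
and nonnegative, so $w(h)/h$ is nonincreasing. The mean level is then at
most the mean for a density proportional to $h$, which is $2M/3$.

Let $L_s$ be the set of nonnegative random variables of mean one that
have the form $g(D_s)$, with $g$ as in the statement. It is compact and
convex, of dimension one or two. Let $v_s\in L_s$ be its centroid.

Fix a point $c$, of probability $\alpha_c$. Put $y=e^{-\lambda D_s}$ and
$\beta=\mu/\lambda>1$. The variable
\[
  y^\beta-y(c)^\beta-\beta\,y(c)^{\beta-1}\big(y-y(c)\big)
\]
is nonnegative and vanishes exactly where $D_s=D_s(c)$. Since $D_s$ is
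not constant, it can be scaled to lie in $L_s$. Thus the affine function
$v\mapsto v(c)$ has minimum $0$ on $L_s$. By Minkowski's fact, some
$v_{s,c}\in L_s$ has $v_{s,c}(c)\ge\frac32v_s(c)$. Now
(\ref{eq:product}) and nonnegativity give
\[
  1=\E\prod_sv_{s,c}\ \ge\ \alpha_c\prod_sv_{s,c}(c)
  \ \ge\ (3/2)^m\,\alpha_c\prod_sv_s(c).
\]
Summing over $c$ yields $k\ge(3/2)^m\,\E\prod_sv_s=(3/2)^m$.
\end{proof}

The lemma will apply when many paths are disjoint in both trees. For the
opposite case we use flattenings. Given a two-coloring of the leaves,
arrange the site pattern frequencies in a matrix whose rows are indexed
by the states at leaves of one color, and whose columns are indexed by
the states at the others. Suppose that the tree is binary, the root
distribution is positive, and all transition matrices are positive and
nonsingular. Then this matrix has rank exactly $\kappa^{\ell}$, where
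$\ell$ is the parsimony score of the coloring
\citep[Theorem~1]{SFB21}.

\begin{prop}
\label{prop:cost}
Let $Q$ be a K3P matrix with three distinct rates. Suppose that a mixture
of $k$ classes on $T$, not all equal, mimics a binary tree $T'$ under
some reversible matrix. Then $k\ge1.08^{n-1}$. In particular, for any two
different topologies $T$ and $T'$, the least number of classes on $T$
that can mimic some reversible process on $T'$ is between $1.08^{n-1}$
and $4^{n-1}$.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:pairs}, $Q'$ is a K3P matrix and every leaf-to-leaf
distance is nonconstant across the classes.

Let $N=\lfloor n/2\rfloor$. Any $2N$ leaves can be paired so that the $N$
connecting paths in $T'$ are edge-disjoint \citep{SS03}. Fix such a
pairing, and consider the paths joining the same pairs in $T$. Select a
path whose top vertex $v$ is farthest from the root of $T$, and mark its
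two edges at $v$. Any other of these paths that meets it must contain
$v$. As $v$ has degree three, such a path uses a marked edge. Remove the
selected path and all paths that meet it, and repeat until none remain.
If $m$ paths are selected, we obtain
\begin{itemize}
\item $m$ pairs of leaves whose paths are edge-disjoint in both trees;
\item $2m$ marked edges of $T$ whose deletion separates all $N$ pairs.
\end{itemize}

Let $D_s(c)$ be the distance between the leaves of the $s$th selected
pair in class $c$, and let $D'_s$ be their distance in $T'$. Give both
leaves of this pair an arbitrary index $j_s$, and give all other leaves
the index $0$. Each character of $\ZZ_2\times\ZZ_2$ has square $1$, so
(\ref{eq:group}) gives
\[
  \sum_c\alpha_c\prod_{s=1}^me^{-z_{j_s}D_s(c)}
  =\prod_{s=1}^me^{-z'_{j_s}D'_s}.
\]
Setting all but one of the $j_s$ to $0$ identifies each factor on the
right with $\sum_c\alpha_ce^{-z_{j_s}D_s(c)}$. By multilinearity,
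(\ref{eq:product}) holds on the space of classes, with $\lambda<\mu$ any
two nonzero decay rates. Hence $k\ge(3/2)^m$.

Next, delete the marked edges from $T$, and color the components with two
colors, independently and uniformly at random. In expectation, $N/2$ of
the $N$ pairs and $m$ of the marked edges have ends of different colors.
The first count is a lower bound for the parsimony score $\ell'$ of the
leaf coloring on $T'$, because the $N$ paths there are edge-disjoint. The
second count is an upper bound for its score $\ell$ on $T$. So some
coloring has $\ell'-\ell\ge N/2-m$. Rank is subadditive, so
$4^{\ell'}\le k\,4^{\ell}$. Therefore
\[
  k\ge\max\big\{(3/2)^m,\ 4^{N/2-m}\big\}.
\]
If $m\ge0.38N$, the first term is at least $1.5^{0.38N}$. Otherwise the
second is at least $4^{0.12N}$. Both $1.5^{0.38}$ and $4^{0.12}$ exceed
$1.08^2$, so $k\ge1.08^{2N}\ge1.08^{n-1}$.

Finally, if the topologies differ then the classes cannot all be equal,
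by Lemma~\ref{lem:pairs}, so the lower bound applies. The upper bound
follows from Lemma~\ref{lem:regular} and Proposition~\ref{prop:fitted}.
\end{proof}

\newpage
\noindent
Table 1: Whether some mixture of branch length sets under $Q$ mimics a
tree of another topology. The first row is due to \citet{MS07}, and the
second rests on known linear invariants. A dash marks a case not
considered here.

\begin{center}
\begin{tabular}{l|l|l}
  rate matrix $Q$ & same matrix & fitted reversible matrix \\
  \hline\hline
  two-state symmetric & yes & yes \\
  Tamura--Nei and its submodels & no & no \\
  \hline
  K3P with distinct rates & no & yes \\
  almost every reversible, $\kappa\ge3$ & no & yes \\
  reversible, $\kappa=3$ & no & iff eigenvalues are distinct \\
  twisted Kimura & iff (\ref{eq:twisted}) holds & -- \\
  almost every rate matrix & iff (\ref{eq:slow}) holds & -- \\
  \hline
\end{tabular}
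\end{center}

\end{document}
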